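# Principal Interaction Groups: Sharp Learning Limits under an Unknown Binary Recoding

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary distribution can be a sparse graphical model in products of its bits while having no such structure in the bits themselves. We determine how much $n$ observations reveal when these products are unknown. Every law on $p$ bits has a canonical chain of interaction groups and a spectrum $1\ge\lambda_1\ge\dots\ge\lambda_p\ge0$. Suppose the hidden variables are minimally encoded categorical variables with boundedly many levels and conditional probabilities bounded below. We prove that the mutual information between a uniformly random invertible recoding and the sample is $\sum_i\min(p,n\lambda_i)$ bits, with error $O((n+p)p^{7/8})$. No independence, sparsity, or correlation decay is assumed. For $n=O(p)$, this determines the minimax Kullback–Leibler risk up to $o(p)$ in both risk and sample size. The same risk is attainable when the hidden law is an unknown binary graphical model with bounded degree and coefficients. A hidden homogeneous Ising model on a torus, with any fixed nonzero coupling and entropy $s$ per spin, has a single transition at $n=p/(1-s)$. The proof combines an interpolation with the entropic polynomial Freiman–Ruzsa theorem.

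## 1 Introduction

Graphical modeling usually assumes that the right variables have been recorded. The binary expansion group intersection network (BEGIN) of Anonymous (2026) relaxes this assumption by stating conditional independence between groups of binary interactions. In one of its examples, the recorded signs are $B,A_1,A_2,A_3$, but the variables forming an Ising four-cycle are $B$, $A_1A_2$, $A_1A_2A_3$, and $A_1A_3$. That paper characterizes and tests statements about prespecified groups. It leaves the learning of interaction groups as an open direction.

We study this problem when all $p$ variables of the model are unknown products of the recorded bits. There are about $2^{p^2}$ such recodings, so the natural sample size is proportional to $p$. There are also $2^{\Theta(p^2)}$ subgroups. A union bound over subgroups therefore costs as much as the sample contains, and does not by itself identify the limit.

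Our answer is an analogue of principal components. Section 3 attaches to every law a spectrum $\lambda_1,\dots,\lambda_p$ and a chain of principal subgroups. Theorem 3.2 shows that, for bounded categorical variables with conditional probabilities bounded below, this spectrum determines the information in the sample to leading order. Component $i$ supplies $\lambda_i$ bits per observation until it has supplied $p$ bits.

Section 4 converts this formula into a learning curve. Up to $o(p)$, each component contributes its full loss while $n\lambda_i<p$ and none afterward. We also show that $O(p)$ observations recover a hidden bounded-degree network exactly when its nonzero coefficients are bounded above and below in magnitude. The sharp constants concern information and risk. For exact recovery we obtain only the order.

## 2 Related work

With known coordinates, bounded-degree Ising graphs can be selected from order $\log p$ observations (Ravikumar et al., 2010; Santhanam & Wainwright, 2012). Beretta et al. (2018) study recodings of spin models as gauge transformations. Independent component analysis over finite fields treats independent hidden variables (Yeredor, 2011; Painsky et al., 2018). We allow dependence among all hidden variables.

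The closest threshold theorem is that of Mosheiff et al. (2020). They determine when a random linear code contains a matrix with a prescribed row distribution and a bounded number of columns. For full support, their threshold is our $\lambda_1$. Here the number of columns is comparable to the number of rows, and the entire spectrum enters. Lee et al. (2025) obtain an analogous sequence of transitions for planted subgraphs. Our chain of subgroups is an instance of the classical construction of Harder & Narasimhan (1975); see also Fujishige (1980).

The proof uses the polynomial Freiman–Ruzsa theorem of Gowers et al. (2025). Abbe et al. (2024) earlier used that theorem to turn nearly equal entropy increments into subspaces, for Reed–Muller codes. We also use the idea of revealing variables to remove dependence (Montanari, 2008), interpolation with side information (Barbier & Macris, 2019), a variant of the sum inequality of Kaimanovich & Vershik (1983), and mixture estimators (Yang & Barron, 1999).

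## 3 Information through principal interaction groups

**Notation.** We identify $p$ signs with their codeword $X\in\mathbb Z_2^p$, whose law is $P$. A label $\Lambda\in\mathbb Z_2^p$ gives the interaction $X_\Lambda=(-1)^{\Lambda^\top X}$. A *subgroup* $\mathcal K$ is a linear space of labels, and $X_{\mathcal K}$ collects its interactions. Entropy $H$, mutual information $I$, divergence $\mathrm{KL}$, and $\log$ use base two.

We call an invertible binary matrix $g$ a *recoding* and write $P_g$ for the law of $gX$. The hidden interaction $\Lambda$ is then the recorded interaction $g^{-\top}\Lambda$. We call the restriction $g_{\mathcal K}$ of $g^{-\top}$ to $\mathcal K$ the *location* of $\mathcal K$.

### 3.1 Deficit and spectrum

Define the *deficit* and the *residual* of a subgroup by

$$\mathcal D(\mathcal K)=\dim\mathcal K-H(X_{\mathcal K}),\qquad \Delta(\mathcal K)=p-H(X)-\mathcal D(\mathcal K).$$

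The residual is the divergence incurred by modeling $X_{\mathcal K}$ correctly and treating the rest as uniform. Deficits satisfy

$$\mathcal D(\mathcal K+\mathcal L)+\mathcal D(\mathcal K\cap\mathcal L)-\mathcal D(\mathcal K)-\mathcal D(\mathcal L)=I(X_{\mathcal K};X_{\mathcal L}\mid X_{\mathcal K\cap\mathcal L})\ge0.\tag{3.1}$$

Equality is the BEGIN statement that two groups are independent given their intersection.

Take the least concave majorant of the points $(\dim\mathcal K,\mathcal D(\mathcal K))$, and let $\lambda_i$ be its slope on $[i-1,i]$. We call $\lambda_1\ge\dots\ge\lambda_p$ the *spectrum* of $P$. It is unchanged by recoding.

**Proposition 3.1 (Principal subgroups).** *For any law, $0\le\lambda_i\le1$ and $\sum_i\lambda_i=p-H(X)$. For each $\lambda>0$, the function $\mathcal D(\mathcal K)-\lambda\dim\mathcal K$ has a unique largest maximizer $\mathcal K_\lambda$. These subgroups increase as $\lambda$ decreases, and*

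$$\dim\mathcal K_\lambda=\#\{i:\lambda_i\ge\lambda\},\qquad \mathcal D(\mathcal K_\lambda)=\sum_{i:\lambda_i\ge\lambda}\lambda_i .$$

*Consequently,*

$$\Phi_n:=\min_{\mathcal K}\{p\dim\mathcal K+n\Delta(\mathcal K)\}=\sum_{i=1}^p\min(p,n\lambda_i),\tag{3.2}$$

*and $\mathcal K_{p/n}$ attains the minimum.*

### 3.2 The information formula

We call $P$ *$(b,\eta)$-regular* if its bits can be partitioned into blocks of at most $b$ bits with two properties:

1. The support of each block affinely spans its binary cube.
2. Given all other blocks, each supported value of a block has conditional probability at least $\eta>0$.

The first property holds whenever a categorical variable is encoded with the minimal number of bits, since more than half of the patterns are then used. Unused patterns within a block are allowed. There is no other restriction on dependence.

**Theorem 3.2 (Information formula).** *Let $X_1,\dots,X_n$ be independent draws from a $(b,\eta)$-regular law, with $n\ge1$. Let $G$ be an independent uniform recoding, and let $Z^n=(GX_1,\dots,GX_n)$. There is a constant $C=C(b,\eta)$ such that*

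$$\sum_{i=1}^p\min(p,n\lambda_i)-C(n+p)p^{7/8}\ \le\ I(G;Z^n)\ \le\ \sum_{i=1}^p\min(p,n\lambda_i).\tag{3.3}$$

*Moreover, for $\mathcal K=\mathcal K_{p/n}$,*

$$H(G_{\mathcal K}\mid Z^n)\le C(n+p)p^{7/8}.\tag{3.4}$$

For $n=O(p)$, the errors are $o(p^2)$. The sample thus determines the location of the principal subgroup up to $o(p^2)$ bits. It leaves $\sum_i(p-n\lambda_i)_++o(p^2)$ bits of the recoding undetermined.

The upper bound describes the location of one subgroup and treats everything else as uniform. The lower bound says that no other description is better to leading order. To prove it, we trade observations for revealed columns of $G$. At a typical stage, regularity implies that adding unrevealed columns to a new observation barely raises its entropy. Random sums of these columns are nearly uniform on a coset of a subspace. This subspace ties the information in one column to the information in one observation, and integration gives (3.3). The subspace may depend on the data, so no union bound is needed. Appendices B and C give the proof.

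### 3.3 Examples

Write $\mathsf h$ for binary entropy. Appendix D verifies the following spectra.

1. *Independent bits and trees.* Independent Bernoulli$(q_i)$ bits have spectrum $\{1-\mathsf h(q_i)\}$. A zero-field Ising tree with couplings $\theta_e$ has the values $1-\mathsf h(1/(1+e^{2\theta_e}))$ and one zero.

2. *Categorical variables.* Encode independent uniform three-level variables by two bits each. Every $\lambda_i$ equals $1-\tfrac12\log3\approx0.208$, so the transition is at $n\approx4.82p$. Every single interaction has deficit below $0.082$. Groups therefore set this threshold, and individual interactions do not.

3. *Ising lattices.* Consider the nearest-neighbor Ising model on $(\mathbb Z/N\mathbb Z)^\nu$, with fixed dimension, coupling, and field. Put $p=N^\nu$ and $s=H(X)/p$. As $N\to\infty$, at every temperature,
$$\sum_i|\lambda_i-(1-s)|=o(p).\tag{3.5}$$

**Remark 3.3 (Positivity alone is insufficient).** Let $P$ be an equal mixture of the uniform law and the uniform law on a subspace $V$ of dimension $p/2$. Then $\mathcal D(\mathcal K)=\frac12\dim(\mathcal K\cap V^\perp)+O(1)$, so $\Phi_{2p}=p^2/2+O(p)$. However, $P_g$ depends only on $gV$, which gives $I(G;Z^n)\le p^2/4+2$ for every $n$.

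## 4 Learning the distribution and the network

Suppose we observe $n$ independent draws from $P_g$, with $g$ unknown. The *risk* of an estimated law $\widehat Q$ is $\max_g\mathbf E\,\mathrm{KL}(P_g\|\widehat Q)$. Define

$$R(n)=\sum_{i:\,n\lambda_i<p}\lambda_i .$$

For $n\ge1$, this is the residual of $\mathcal K_{p/n}$.

**Theorem 4.1 (Learning curve).** *Let $P$ be $(b,\eta)$-regular and $1\le k\le n$. There is a constant $C=C(b,\eta)$ for which the following hold.*

*(a) Every estimator, even one that knows $P$, has risk at least*
$$R(n+k)-C(n+p)p^{7/8}/k.$$

*(b) For every finite family $\mathcal N$ of candidate laws, an estimator using only $\mathcal N$, $k$, and the sample has risk at most*
$$R(n-k)+\frac{C(n+p)p^{7/8}+\log|\mathcal N|+n\min_{Q\in\mathcal N}\mathrm{KL}(P\|Q)}{k}.$$

For $n\asymp p$, the choice $k=\lceil p^{15/16}\rceil$ and $\mathcal N=\{P\}$ makes both errors $O(p^{15/16})$.

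The same holds when the hidden graph is unknown. Let $\mathcal M(\kappa,\beta)$ consist of the laws proportional to $\exp(\sum_{\Lambda\ne0}\theta_\Lambda x_\Lambda)$ with $|\theta_\Lambda|\le\beta$, where each active interaction has at most $\kappa$ bits and each bit lies in at most $\kappa$ active interactions. These laws are regular with $b=1$ and $\eta=1/(1+e^{2\kappa\beta})$. For fixed $\kappa,\beta$, rounding coefficients to multiples of $1/p$ gives a family with $\log|\mathcal N|=O(p\log p)$ and approximation error $O(1)$. Knowing the graph and its coefficients therefore gives no leading-order advantage.

**Corollary 4.2 (Hidden Ising lattices).** *In Example 3, fix a nonzero coupling and $\varepsilon\in(0,1)$.*

*(a) If $n\le(1-\varepsilon)p/(1-s)$, every estimator has risk at least $(1-s)p-o(p)$. Reporting the uniform law has risk $(1-s)p$.*

*(b) If $n\ge(1+\varepsilon)p/(1-s)$, an estimator that knows only the bounds $\kappa,\beta$ has risk $o(p)$.*

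We next consider the interactions themselves. Let $\theta^g$ be the log-linear coefficient vector of $P_g$ in the recorded coordinates.

**Theorem 4.3 (Network recovery).** *Let $P\in\mathcal M(\kappa,\beta)$ and $\eta=1/(1+e^{2\kappa\beta})$.*

*(a) Among all recodings of laws in $\mathcal M(\kappa,\beta)$, choose one whose $2^p$ interaction means are closest to the empirical means in maximum norm. With probability at least $1-\delta$, its coefficients satisfy*
$$\|\widehat\theta-\theta^g\|_\infty\le2\eta^{-2\kappa}\sqrt{2\ln(2^{p+1}/\delta)/n}.$$

*(b) For $1\le k\le n$ and $C=C(\eta)$, every estimator satisfies*
$$\max_g\mathbf E\|\widehat\theta-\theta^g\|_1\ge\tfrac{\ln2}{2}\{R(n+k)-C(n+p)p^{7/8}/k\}.$$

If the nonzero coefficients have magnitude at least $\gamma$, thresholding in (a) recovers every active interaction from $O(p/\gamma^2)$ observations, for fixed $\kappa,\beta,\delta$. For the Ising lattice, part (b) rules out $\ell_1$ error $o(p)$ below the transition.

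## 5 Discussion

For regular laws and $n=O(p)$, one spectrum determines the leading-order information and learning curve under an unknown recoding. The inequality that produces this spectrum has the BEGIN conditional independence statement as its equality case.

Three questions remain. First, the risk formula has resolution $o(p)$ and does not describe a bounded number of interactions. Since a rank-one change of $g$ can alter a constant fraction of the active labels, it does not give the sharp constant for exact recovery. Second, regularity excludes structural zeros that link different blocks. Third, our estimators take exponential time. Recovering even one hidden interaction includes learning parity with noise, so efficient procedures are likely to need further assumptions.

## Appendix

Appendices A–C prove the information formula, Appendix D treats the examples, and Appendix E proves the results of Section 4. Binary vectors are added modulo two. Constants $C$ depend only on $b$ and $\eta$.

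## A Proof of Proposition 3.1

Adjoining one generator to a subgroup raises its deficit by an amount in $[0,1]$. The first slope of the majorant is therefore at most one, and the last is nonnegative. The slopes sum to the deficit of the full group.

Put $f_\lambda=\mathcal D-\lambda\dim$. By (3.1), the sum of two maximizers is a maximizer, so there is a unique largest one. For $\mu\le\lambda$, let $\mathcal K=\mathcal K_\lambda$ and $\mathcal L=\mathcal K_\mu$. Then

$$f_\mu(\mathcal K+\mathcal L)-f_\mu(\mathcal L)\ge f_\mu(\mathcal K)-f_\mu(\mathcal K\cap\mathcal L)\ge f_\lambda(\mathcal K)-f_\lambda(\mathcal K\cap\mathcal L)\ge0.$$

Hence $\mathcal K\subseteq\mathcal L$.

The supporting line of slope $\lambda$ last touches the majorant at dimension $\#\{i:\lambda_i\ge\lambda\}$. This point is a vertex, so a subgroup attains it. This gives the dimension and deficit of $\mathcal K_\lambda$, and $\max f_\lambda=\sum_i(\lambda_i-\lambda)_+$. Taking $\lambda=p/n$ proves (3.2). □

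## B A subgroup from one observation

For random vectors $A,B\in\mathbb Z_2^p$, the Ruzsa distance is

$$\mathrm d[A;B]=H(A'+B')-\tfrac12H(A)-\tfrac12H(B),$$

where $A',B'$ are independent with the laws of $A,B$. Write $U_V$ for a uniform element of a subspace $V$. We use Theorem 1.8 and Lemma A.2 of Gowers et al. (2025).

**Polynomial Freiman–Ruzsa (PFR).** There is a subspace $V$ with $\mathrm d[A;U_V]\le11\,\mathrm d[A;B]$.

**Balog–Szemerédi–Gowers (BSG).** For jointly distributed $A,B$ and $T=A+B$,
$$\sum_t\mathbf P(T=t)\,\mathrm d[(A\mid T=t);(B\mid T=t)]\le3I(A;B)+2H(T)-H(A)-H(B).$$

Let $\pi$ be the quotient map by $V$. We have $\mathrm d[A;U_V]=H(\pi A)+\frac12\{\dim V-H(A)\}$ and $H(A)\le H(\pi A)+\dim V$. Therefore

$$H(\pi A)\le2\,\mathrm d[A;U_V],\qquad|H(A)-\dim V|\le2\,\mathrm d[A;U_V].\tag{B.1}$$

**Lemma B.1.** *Let $X$ be $(b,\eta)$-regular, and fix $L\ge1$ blocks of exactly $b$ bits. Let $G$ be a random recoding with any law, independent of $X$, and put $Z=GX$. Let $M_l$ be the submatrix of columns of $G$ in block $l$, let $M=(M_1,\dots,M_L)$, and set*

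$$\tau=H(Z)+\sum_lH(M_l)-H(Z,M),\qquad \mathcal E=C(p/\sqrt L+L\tau+L^2).$$

*There is a random subgroup $\mathcal K$ such that*

$$\mathbf E\dim\mathcal K\le p-\frac1{bL}\sum_lH(M_l)+\mathcal E,\qquad \mathbf E\,\Delta(\mathcal K)\le I(G;Z)+\mathcal E.\tag{B.2}$$

Here $\Delta$ is the fixed function defined by $P$. The total correlation $\tau$ bounds the mutual information between any disjoint subfamilies of $Z,M_1,\dots,M_L$. It does not increase when a member is removed or replaced by a function of itself.

*Proof.* By affine spanning, $M_l$ is determined by its values on $b$ differences of supported block values. We can therefore choose supported values $x_l^0,x_l^1$ for which $c_l=M_l(x_l^0+x_l^1)$ satisfies $H(c_l)\ge H(M_l)/b$. The matrix $c=(c_1,\dots,c_L)$ then satisfies

$$H(c)\ge\frac1b\sum_lH(M_l)-\tau.\tag{B.3}$$

For $y\in\mathbb Z_2^L$, obtain $X^y$ from $X$ by resetting each block $l$ to $x_l^{y_l}$. Put $Y=GX^0$, so that $GX^y=Y+cy$.

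**Resetting blocks adds little entropy.** We first prove that, for every fixed $y$,

$$H(Y+cy)\le H(Z)+C(L\tau+L^2),\qquad I(M;Y)\le C(L\tau+L^2).\tag{B.4}$$

Let $\xi=(\xi_1,\dots,\xi_L)$ be the original values of the chosen blocks. Conditioning on $\xi$ changes any entropy or mutual information by at most $bL$. Put $W_l=M_l(\xi_l+x_l^{y_l})$. Then $Z+W_l=GX'$, where $X'$ resets only block $l$.

By regularity, the law of $X'$ is pointwise at most $P/\eta$. Hence $P$ is a mixture giving weight $\eta$ to that law. The mixture indicator is independent of $G$ and has entropy at most one. Conditioning on it gives

$$\eta\,I(M_l;Z+W_l)\le I(M_l;Z)+1\le\tau+1.$$

Write $T_l=Z+W_1+\dots+W_l$. Given $\xi$, each $W_l$ is a function of $M_l$. Thus

$$\begin{aligned}
H(T_l\mid\xi)-H(T_{l-1}\mid\xi)
&\le I(M_l;T_l\mid\xi)\\
&\le I(M_l;Z+W_l,M_{<l}\mid\xi)\\
&\le I(M_l;Z+W_l\mid\xi)+I(M_{<l};Z,M_l\mid\xi)\\
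&\le(\tau+1)/\eta+\tau+2bL.
\end{aligned}$$

Since $T_L=Y+cy$, summing proves the first bound in (B.4). The second follows from the first with $y=0$ and

$$H(Y\mid M)\ge H(Y\mid M,\xi)=H(Z\mid M,\xi)\ge H(Z)-\tau-bL.$$

**Random sums of columns determine a subspace.** Let $\boldsymbol y=(y^{(1)},\dots,y^{(L+2)})$ consist of independent uniform vectors in $\mathbb Z_2^L$, independent of $(G,X)$. Put

$$S_i=cy^{(i)},\qquad h_i=H(S_{i+1}\mid\boldsymbol y,S_1,\dots,S_i).$$

By exchangeability, $p\ge h_0\ge h_1\ge\dots\ge0$.

The annihilator of $y^{(1)},\dots,y^{(L)}$ has expected size below two, hence expected dimension below one. These vectors and $S_1,\dots,S_L$ therefore determine $c$ up to $p$ bits on average. It follows that

$$H(c)-p\le h_0+\dots+h_{L-1}\le ip+Lh_i\qquad(0\le i\le L).\tag{B.5}$$

Choose $i<\lceil\sqrt L\rceil$ with $\delta:=h_i-h_{i+1}\le p/\sqrt L$. Put $A=S_{i+1}$, $B=S_{i+2}$, and $\mathcal G=(\boldsymbol y,S_1,\dots,S_i)$. Any two of $y^{(i+1)}$, $y^{(i+2)}$, and their sum are independent and uniform. Given $\mathcal G$, each of $A,B,A+B$ thus has conditional entropy $h_i$, and each pair has conditional entropy $h_i+h_{i+1}$.

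Let $\mathcal H=(\mathcal G,A+B)$, so that $H(A\mid\mathcal H)=h_{i+1}$. Apply BSG at each value of $\mathcal G$ and average. The conditional laws of $A$ and $B$ given $\mathcal H$ have expected Ruzsa distance at most $3\delta$. Applying PFR at each value of $\mathcal H$ gives a subspace $V=V(\mathcal H)$. By (B.1), its quotient map $\pi$ satisfies

$$H(\pi A\mid\mathcal H)\le66\delta,\qquad|\mathbf E\dim V-h_{i+1}|\le66\delta.\tag{B.6}$$

Define $\mathcal K=G^\top V^\perp$, which has dimension $p-\dim V$. The first inequality in (B.2) follows from (B.3), (B.6), and (B.5) applied to $i+1$.

**The observation has nearly full entropy along this subspace.** By (B.4) and the chain rule,

$$\begin{aligned}
H(Z)+C(L\tau+L^2)&\ge H(Y+A\mid\boldsymbol y)\ge H(Y+A\mid\mathcal H)\\
&=H(\pi(Y+A)\mid\mathcal H)+H(Y+A\mid\pi(Y+A),\mathcal H).
\end{aligned}\tag{B.7}$$

For the first term, condition further on $(G,\boldsymbol y)$. This fixes $A$, $\mathcal H$, and $\mathcal K$, and leaves the law of $X$ unchanged. The variable $\pi(Y+A)$ is then equivalent to $X^0_{\mathcal K}$, which together with $\xi$ determines $X_{\mathcal K}$. The first term is therefore at least

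$$\mathbf E\{\dim\mathcal K-\mathcal D(\mathcal K)\}-bL.$$

For the second term, condition further on $Y$. Since $(A,\mathcal H)$ is a function of $(M,\boldsymbol y)$, we have $I(A;Y\mid\mathcal H)\le I(M;Y)$. The second term is thus at least

$$H(A\mid Y,\pi A,\mathcal H)\ge h_{i+1}-I(M;Y)-66\delta\ge p-\mathbf E\dim\mathcal K-I(M;Y)-132\delta.$$

Substituting in (B.7) and using (B.4) gives $H(Z)\ge p-\mathbf E\,\mathcal D(\mathcal K)-\mathcal E$. Finally, $I(G;Z)=H(Z)-H(X)$, which proves the second inequality in (B.2). □

## C Proof of Theorem 3.2

**Upper bound.** Fix a subgroup $\mathcal K$. Its location has entropy at most $p\dim\mathcal K$. Given that location, $Z_t=GX_t$ is determined by the hidden interactions in $\mathcal K$ and $p-\dim\mathcal K$ further bits. Hence $H(Z_t\mid G_{\mathcal K})\le H(X)+\Delta(\mathcal K)$. Since $H(Z^n\mid G)=nH(X)$, the chain rule gives

$$I(G;Z^n)\le p\dim\mathcal K-H(G_{\mathcal K}\mid Z^n)+n\Delta(\mathcal K).\tag{C.1}$$

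Taking $\mathcal K=\mathcal K_{p/n}$ proves the upper bound in (3.3). It also shows that the lower bound implies (3.4).

**Equal blocks.** For the lower bound we may assume $p$ is large, because $\Phi_n\le p^2$. Merge blocks of equal size into blocks of $b!$ bits. This preserves regularity with $\eta^{b!}$ in place of $\eta$, and leaves a bounded number of bits unmerged. After renaming the constants, there are $m$ blocks of exactly $b$ bits, with $0\le p-mb\le C$.

Put these blocks in an independent uniform order, and let $M_j$ be the columns of $G$ in block $j$. Let $M_j$ be empty for $j>m$. In the next two steps, all entropies are conditional on this order and on the $p-mb$ leftover columns.

**One column and one observation.** Extend the sample to an infinite sequence. For integers $t,j\ge0$, define

$$\begin{aligned}
F(t,j)&=H(G\mid Z^t,M_{\le j}),\\
a(t,j)&=F(t,j)-F(t,j+1)=H(M_{j+1}\mid Z^t,M_{\le j}),\\
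r(t,j)&=F(t,j)-F(t+1,j)=H(Z_{t+1}\mid Z^t,M_{\le j})-H(X).
\end{aligned}$$

Then $0\le a\le bp$ and $0\le r\le p$. Conditioning and exchangeability show that $a$ and $r$ are nonincreasing in each argument. All three functions vanish for $j\ge m$. For an integer $L\ge1$, put

$$e(t,j)=a(t,j)-a(t,j+L)+r(t,j)-r(t,j+L).$$

Suppose $j+L\le m$. At each value of the conditioning variables, apply Lemma B.1 to the conditional law of $G$, the fresh draw $X_{t+1}$, and blocks $j+1,\dots,j+L$. Then average.

By exchangeability, each of these blocks has average entropy $a(t,j)$. The average of $I(G;Z)$ is $r(t,j)$. The average of $\tau$ is

$$r(t,j)-r(t,j+L)+\sum_{l=0}^{L-1}\{a(t,j)-a(t,j+l)\}\le L\,e(t,j).$$

Every subgroup satisfies $p\dim\mathcal K+n\Delta(\mathcal K)\ge\Phi_n$. Combine this with (B.2), $m\le p/b$, and $r(t,j+1)\ge r(t,j)-e(t,j)$ to obtain

$$m\,a(t,j)-n\,r(t,j+1)\le p^2-\Phi_n+C(n+p)\{p/\sqrt L+L^2e(t,j)+L^2\}.\tag{C.2}$$

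This also holds for $j\ge m$, where the left side is zero. For $m-L<j<m$, the left side is at most $p^2$.

**Interpolation.** Extend $F$ bilinearly on each unit square. For an integer $0\le w<J$, follow the path

$$u\longmapsto(un,\ (1-u)m+w),\qquad0\le u\le1.$$

Along this path, $F$ starts at zero and ends at $F(n,w)$. In the square with lower corner $(t,j)$, monotonicity bounds its derivative by $m\,a(t,j)-n\,r(t,j+1)$. The path spends time at most $L/m$ in the squares excluded from (C.2).

For fixed $t$ and $j_0$, telescoping gives

$$\frac1J\sum_{w=0}^{J-1}e(t,j_0+w)\le\frac{(b+1)pL}{J}.$$

Integrating (C.2) and averaging over $w$ therefore yields

$$\frac1J\sum_{w=0}^{J-1}F(n,w)\le p^2-\Phi_n+\frac{p^2L}{m}+C(n+p)\Big(\frac p{\sqrt L}+\frac{L^3p}J+L^2\Big).$$

**Conclusion.** The columns revealed in $F(n,w)$ have entropy at most $CpJ$. Thus $H(G\mid Z^n)\le F(n,w)+CpJ$. Take $L=\lceil p^{1/4}\rceil$ and $J=\lceil p^{7/8}\rceil$. Then

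$$H(G\mid Z^n)\le p^2-\Phi_n+C(n+p)p^{7/8}.$$

More than a quarter of all binary matrices are invertible, so $H(G)\ge p^2-2$. This proves the lower bound in (3.3). □

## D Spectra of the examples

**Independent blocks.** Order the blocks. For a subgroup $\mathcal K$, let $\mathcal K^{\le j}$ contain its labels supported in the first $j$ blocks, and let $\mathcal K^j$ be their restrictions to block $j$. Then $\sum_j\dim\mathcal K^j=\dim\mathcal K$.

Apply the chain rule along $\mathcal K^{\le j}$, and condition each term further on all earlier blocks. Independence gives $H(X_{\mathcal K})\ge\sum_jH(X_{\mathcal K^j})$, with equality for product subgroups. Hence $\max f_\lambda=\sum_i(\lambda_i-\lambda)_+$ is additive over blocks, and the spectrum is the union of the block spectra.

This gives Example 1, since the edge products and one spin of a zero-field tree form an independent recoding. In Example 2, a block has deficit $2-\log3$. Each one-dimensional subgroup of the block has deficit $1-\mathsf h(1/3)<1-\frac12\log3$, so both slopes equal $1-\frac12\log3$. Products across blocks have smaller bias.

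**Information sets.** Order the bits, and let $T$ be the set of last coordinates of nonzero labels in $\mathcal K$. Gaussian elimination gives $|T|=\dim\mathcal K$. When the other bits are fixed, $X_T$ and $X_{\mathcal K}$ determine each other. Therefore

$$H(X_{\mathcal K})\ge H(X_T\mid X_{T^c}).\tag{D.1}$$

**The torus.** The case $s=1$ is immediate. Otherwise let $\mathcal K=\mathcal K_{1-s}$, which is translation invariant by uniqueness. Order $\{0,\dots,N-1\}^\nu$ lexicographically and form $T$ as above.

Suppose $v$ is the last site of a label and $v_i<N-1$. Translating one step in direction $i$ produces a label with last site $v+e_i$, because wrapping around can only lower the other sites in the order. Hence $T$ is an increasing set, and at most $2\nu N^{\nu-1}$ edges leave it.

Tile the box by cubes of side $\ell$, leaving a strip if necessary. All but $O(\ell^\nu p/N)$ sites of $T$ lie in cubes contained in $T$. Shearer's inequality applied to the translates of a cube $Q$ gives $H(X_Q)\ge s\ell^\nu$. The Markov property then gives

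$$H(X_Q\mid X_{Q^c})\ge s\ell^\nu-2\nu\ell^{\nu-1}.$$

By (D.1) and the chain rule, $H(X_{\mathcal K})\ge s\dim\mathcal K-O(p/\ell+\ell^\nu p/N)$. Letting $\ell$ grow slowly, we obtain

$$\sum_i\{\lambda_i-(1-s)\}_+=s\dim\mathcal K-H(X_{\mathcal K})=o(p).$$

The spectrum has mean $1-s$, so (3.5) follows. □

## E Proofs for Section 4

### E.1 Proof of Theorem 4.1 and Corollary 4.2

Write $I_t=I(G;Z^t)$, with $I_0=\Phi_0=0$. Formula (3.2) gives

$$kR(t+k)\le\Phi_{t+k}-\Phi_t\le kR(t).\tag{E.1}$$

**Part (a).** Under a uniform recoding, the posterior predictive law minimizes average risk. That risk is $I_{n+1}-I_n=H(Z_{n+1}\mid Z^n)-H(X)$. These increments are nonincreasing, so every estimator has risk at least $(I_{n+k}-I_n)/k$. Apply Theorem 3.2 and (E.1).

**Part (b).** We may assume the approximation error is finite. Let $\overline P_t$ be the law of $Z^t$ under $P$ and a uniform recoding. Let $\overline M_t$ be its law when the hidden distribution is also drawn uniformly from $\mathcal N$.

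Since $\overline M_t$ is invariant under recoding, $D_t=\mathrm{KL}(P_g^{\otimes t}\|\overline M_t)$ does not depend on $g$. Averaging over $g$ gives $D_t=I_t+\mathrm{KL}(\overline P_t\|\overline M_t)$. Retaining one candidate in the mixture and using convexity gives

$$I_t\le D_t\le I_t+\log|\mathcal N|+t\min_{Q\in\mathcal N}\mathrm{KL}(P\|Q).$$

The predictive law of the mixture after $t$ observations has risk $D_{t+1}-D_t$. Average these laws over $t=n-k,\dots,n-1$. By convexity, the average has risk at most $(D_n-D_{n-k})/k$. Theorem 3.2 and (E.1) complete the proof.

**The corollary.** For nonzero coupling, the entropy of a spin given its neighbors is bounded away from one. Applying this on an independent set of size proportional to $p$ shows that $1-s$ is bounded away from zero.

An estimator may discard observations, so it suffices to treat $n=(1\pm\varepsilon)p/(1-s)+O(1)$. By (3.5), all but $o(p)$ of the $\lambda_i$ are $1-s+o(1)$. With $k=\lceil p^{15/16}\rceil$, we have $R(n+k)=(1-s)p-o(p)$ below the transition and $R(n-k)=o(p)$ above it.

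The upper bound does not require knowing $s$. For any larger $n$, use part (b) directly with $k=\lceil np^{-1/16}\rceil$ and the rounded family for $\mathcal M(\kappa,\beta)$. □

### E.2 Proof of Theorem 4.3

**Part (a).** Take two recoded models, possibly with different recodings. Let $\theta,\theta'$ be their coefficients and $\mu,\mu'$ their interaction means, all in recorded coordinates. We claim that

$$\|\theta-\theta'\|_\infty\le\eta^{-2\kappa}\|\mu-\mu'\|_\infty.\tag{E.2}$$

Fix $\Gamma\ne0$. Choose a column $u$ of the first recoding and a column $u'$ of the second with $\Gamma^\top u=\Gamma^\top u'=1$. Put

$$f(z)=\sum_{\Lambda^\top u=1}\theta_\Lambda z_\Lambda,\qquad f'(z)=\sum_{\Lambda^\top u'=1}\theta'_\Lambda z_\Lambda.$$

Each sum has at most $\kappa$ active terms. Their labels generate a subgroup $\mathcal L$ of dimension $d\le2\kappa$.

The density of the first model relative to the uniform law satisfies $\phi(z+u)=\phi(z)e^{-2f(z)}$. Since $f$ is constant on cosets of $\mathcal L^\perp$, the same identity holds for the coset average $\phi_{\mathcal L}(z)=\sum_{\Lambda\in\mathcal L}\mu_\Lambda z_\Lambda$. Taking logarithms shows that the coefficient of $z_\Gamma$ in $\ln\phi_{\mathcal L}$ is $\theta_\Gamma$. Likewise, its coefficient in $\ln\phi'_{\mathcal L}$ is $\theta'_\Gamma$.

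Use an information set from Appendix D in the hidden coordinates of either model. Every value of the interactions in $\mathcal L$ then has probability at least $\eta^d$, so both coset averages are at least $(2\eta)^d$. They differ pointwise by at most $2^d\|\mu-\mu'\|_\infty$. Hence

$$|\theta_\Gamma-\theta'_\Gamma|\le\|\ln\phi_{\mathcal L}-\ln\phi'_{\mathcal L}\|_\infty\le\eta^{-d}\|\mu-\mu'\|_\infty,$$

which proves (E.2).

By Hoeffding's inequality, with probability at least $1-\delta$ all empirical means are within $\sqrt{2\ln(2^{p+1}/\delta)/n}$ of the truth. The means of the selected model are within twice that distance. Apply (E.2).

**Part (b).** The log probabilities of the laws with coefficients $\widehat\theta$ and $\theta^g$ differ by at most $2\|\widehat\theta-\theta^g\|_1/\ln2$ bits. Their divergence obeys the same bound. Apply Theorem 4.1(a). □
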